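# A Chromatic Number Criterion for Level Set Constraint Qualifications in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem with $p$ objectives in $n$ variables, constraint qualifications of Guignard type are imposed on the level sets of some of the objectives. Maeda used $p-1$ objectives at a time, and later authors used only one. For continuously differentiable data, we determine exactly which families of such conditions guarantee Karush-Kuhn-Tucker (KKT) conditions at an efficient solution. Weak KKT conditions are guaranteed if and only if the sets of omitted objectives form a hypergraph of chromatic number greater than $n$. The criterion extends to conditions of Abadie type and to the positivity of prescribed multipliers. In particular, if all sets of $k\le p-1$ objectives are tested, weak KKT conditions are guaranteed exactly when $k\ge p-\lceil p/n\rceil$, and strong ones exactly when $k=p-1$. For almost every linear perturbation of $C^2$ objectives, the values $\lfloor 3n/2\rfloor-1$ and $2n-1$ suffice for all $C^1$ constraints simultaneously, and they are optimal if $n\ge3$ and $p\ge 3n-2$. We also find the exact value for weak KKT conditions with linear objectives ($n\ge5$, $p\ge6n$) and with nonsmooth $\partial^c$-quasiconcave objectives ($n\ge4$, under the usual closedness assumption).

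*Mathematics Subject Classification.* Primary 90C29; Secondary 90C46, 05C15.

*Keywords.* Multiobjective optimization, constraint qualifications, KKT conditions, chromatic number, locally Lipschitz functions.

## 1. Introduction

For a single smooth objective, the Guignard constraint qualification is enough to make the KKT conditions necessary for optimality. For two or more objectives it is not, a gap that goes back to Wang and Yang [17]. The usual remedy is to add some of the inequalities $f_i(x)\le f_i(\bar x)$ to the constraints and to impose the qualification on the resulting level sets. One then seeks weak KKT conditions, in which some objective has a positive multiplier, or strong ones, in which all do.

Maeda [11] used the sets $Q^i$, which involve all objectives but the $i$th, and obtained strong KKT conditions. Li and Zhang [10] and Giorgi et al. [4] gave locally Lipschitz versions. Since $Q^i$ is nearly as complicated as the problem itself, Rizvi et al. [13] proposed the sets $M^i$, which involve the $i$th objective only. Burachik and Rizvi [1] based a weak KKT theorem on a Guignard condition for one set $M^i$. They also showed by an example that their Abadie condition on these sets gives strong KKT conditions only if proper efficiency is assumed. Kim and Tuyen [8] corrected a related second order result.

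Gupta and Srivastava [6] carried the conditions of [1] over to locally Lipschitz problems, under the names (GGCQ) and (GACQ). Their theorem for (GGCQ) assumes a convex feasible set and $\partial^c$-quasiconcave objectives. In another direction, Haeser and Ramos [7] and Stein and Volk [16] found the weakest conditions on the constraints alone that work for all objectives. These results leave open the question behind the sets $M^i$: *how many objectives, and which ones, does a level set condition have to involve?*

We answer it completely for continuously differentiable data. Let $\mathcal A$ be any family of sets of objectives, and impose the Guignard condition on the level set of each member of $\mathcal A$. Theorem 3.4 shows that this guarantees weak KKT conditions at efficient solutions in $\mathbb R^n$ if and only if, whenever the objectives are coloured with $n$ colours, some member of $\mathcal A$ omits objectives of at most one colour. The same theorem treats Abadie conditions and prescribed positive multipliers. Its sufficiency part also holds for Clarke regular or $\partial^c$-quasiconvex inequality constraints, under a closedness assumption.

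It follows that the Guignard condition for one set $M^i$ does not imply weak KKT conditions when $p\ge3$ and $n\ge2$. Thus the weak KKT theorem of [1], in the form recorded in [6], is false in this range, and convexity cannot be removed from Theorems 3.3 and 3.4 of [6]. In general one has to test about $(1-1/n)p$ objectives at a time. However, we show that for almost all $C^2$ objectives a number independent of $p$ is enough.

The chromatic number used here is, in other language, the Nakamura number [12] of a voting game. It governs the existence of voting equilibria in a given dimension (Greenberg [5], Schofield [15]), and the role of dimension in our proof is analogous.

The paper has three further sections. Section 2 fixes the notation. Section 3 proves the criterion and its consequences. Section 4 finds the number of objectives needed for generic, linear and nonsmooth quasiconcave objectives.

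## 2. Notations and Preliminaries

For vectors, $x\leqq y$ and $x<y$ are meant componentwise. We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The closure, convex hull, generated cone and linear span of a set are denoted by $cl$, $co$, $cone$ and $lin$, with $cone\,\emptyset=\{0\}$. Throughout, $I=\{1,\dots,p\}$.

**Definition 2.1.** The tangent cone $T(X;\bar x)$ to $X\subseteq\mathbb R^n$ at $\bar x\in X$ consists of all $d$ for which there are $d_l\to d$ and $t_l\downarrow0$ with $\bar x+t_ld_l\in X$.

For a locally Lipschitz function $\phi$, let $\phi^o(\bar x;d)$ and $\partial^c\phi(\bar x)$ be its Clarke directional derivative and subdifferential [2]. The set $\partial^c\phi(\bar x)$ is nonempty, compact and convex, and $\phi^o(\bar x;\cdot)$ is its support function. Also $(-\phi)^o(\bar x;d)=\phi^o(\bar x;-d)$.

**Definition 2.2.** The function $\phi$ is *$\partial^c$-quasiconvex* at $\bar x$ if $\phi(x)\le\phi(\bar x)$ implies $\phi^o(\bar x;x-\bar x)\le0$. It is *$\partial^c$-quasiconcave* at $\bar x$ if $-\phi$ is $\partial^c$-quasiconvex there. It is *level regular* at $\bar x$ if
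$$\phi^o(\bar x;d)\le 0\quad\text{for all } d\in T(\{x:\phi(x)\le\phi(\bar x)\};\bar x).$$

Clarke regular functions, such as convex and $C^1$ functions, are level regular, because for them $(\phi(\bar x+t_ld_l)-\phi(\bar x))/t_l\to\phi^o(\bar x;d)$. So are $\partial^c$-quasiconvex functions, because $\phi^o(\bar x;\cdot)$ is continuous and positively homogeneous.

**Definition 2.3.** Let $\mathcal A$ be a family of subsets of $I$. A set $N\subseteq I$ is *free* if it contains none of the sets $I\setminus A$, $A\in\mathcal A$. For nonempty $P\subseteq I$, let $\chi(\mathcal A,P)$ be the least number of free sets that cover $P$, or $\infty$ if there is no such cover.

Subsets of free sets are free. Hence $\chi(\mathcal A,P)$ is the chromatic number of the hypergraph on $P$ whose edges are those sets $I\setminus A$, $A\in\mathcal A$, that lie in $P$.

A point $w$ of a compact convex set is *exposed* if some affine function is nonnegative on the set and vanishes there only at $w$. We use the following standard facts.

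**Lemma 2.1.** *In a Euclidean space:*

(a) *(Straszewicz; [14, Theorem 18.7]) A nonempty compact convex set is the closed convex hull of its exposed points.*

(b) *(Carathéodory; [14, Section 17]) Each point of $co\,X$ is a convex combination of affinely independent points of $X$.*

(c) *(Whitney; [9, Theorem 2.29]) Each closed set is the zero set of a nonnegative $C^\infty$ function.*

## 3. Level Set Constraint Qualifications and Kuhn Tucker Conditions

We study the problem
$$\text{(MOP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\quad h(x)=0.$$
Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz, and $h:\mathbb R^n\to\mathbb R^{m'}$ is differentiable. We call the problem *smooth* if $f,g,h$ are $C^1$. Let $S$ be the feasible set, fix $\bar x\in S$, and let $J(\bar x)=\{j:g_j(\bar x)=0\}$.

**Definition 3.1.** The point $\bar x$ is *efficient* if no $x\in S$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\neq f(\bar x)$.

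**Definition 3.2.** A *multiplier* at $\bar x$ is a triple $(\lambda,\mu,\nu)$ with $\lambda\geqq0$, $\mu\geqq0$ and
$$0\in\sum_{i\in I}\lambda_i\partial^cf_i(\bar x)+\sum_{j\in J(\bar x)}\mu_j\partial^cg_j(\bar x)+\nabla h(\bar x)^T\nu .$$
For nonempty $P\subseteq I$, we say that KKT($P$) holds if some multiplier has $\lambda_i>0$ for at least one $i\in P$.

The weak KKT conditions are KKT($I$). Since the multipliers form a convex cone, the strong KKT conditions hold exactly when KKT($\{i\}$) holds for every $i$.

For $A\subseteq I$, put
$$M^A=\{x\in S: f_i(x)\le f_i(\bar x),\ i\in A\},\qquad T^A=T(M^A;\bar x),$$
$$L^A=\{d: f_i^o(\bar x;d)\le0,\ i\in A;\ \ g_j^o(\bar x;d)\le0,\ j\in J(\bar x);\ \ \nabla h(\bar x)d=0\}.$$
We consider the Abadie, Guignard and weak Guignard conditions
$$\text{ACQ}(A):\ L^A\subseteq T^A,\qquad \text{GCQ}(A):\ L^A\subseteq cl\,co\,T^A,\qquad \text{WCQ}(A):\ L^I\subseteq cl\,co\,T^A.$$
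Each implies the next. As $T^A$ shrinks when $A$ grows, we also have
$$\text{WCQ}(A)\ \Rightarrow\ \text{WCQ}(A')\quad\text{for all }A'\subseteq A.\tag{3.1}$$

Maeda's condition is WCQ($I\setminus\{i\}$) for all $i$. The conditions (GGCQ) and (GACQ) of [6] ask for GCQ($\{i\}$) and ACQ($\{i\}$), respectively, for at least one $i$. For $0\le k\le p-1$, we write GCQ[$k$] if GCQ($A$) holds for all $A$ with $|A|=k$. By (3.1),
$$\text{if GCQ}[k]\text{ holds and WCQ}(A)\text{ fails, then }|A|\ge k+1.\tag{3.2}$$

For nonempty $P\subseteq I$, consider the system
$$d\in L^{I\setminus P},\qquad f_i^o(\bar x;d)<0\quad\text{for all }i\in P,\tag{$\Sigma_P$}$$
and the convex cone
$$D_P=cone\,co\Big(\bigcup_{i\notin P}\partial^cf_i(\bar x)\cup\bigcup_{j\in J(\bar x)}\partial^cg_j(\bar x)\Big)+\operatorname{range}\nabla h(\bar x)^T .$$
For a smooth problem, $D_P$ is finitely generated and therefore closed.

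**Lemma 3.1.** *If KKT($P$) holds, then $(\Sigma_P)$ has no solution. The converse is true when $D_P$ is closed.*

*Proof.* If KKT($P$) holds, the scalar product of the inclusion in Definition 3.2 with a solution of $(\Sigma_P)$ would give $0<0$. If KKT($P$) fails, the compact convex set $W=co\bigcup_{i\in P}\partial^cf_i(\bar x)$ does not meet $-D_P$. When $D_P$ is closed, strict separation gives $d$ with $\langle\xi,d\rangle<0$ on $W$ and $\langle\zeta,d\rangle\le0$ on $D_P$. This $d$ solves $(\Sigma_P)$. □

**Lemma 3.2.** *Let $\bar x$ be efficient and let $N\subseteq I$ be nonempty. Then no $d\in T^{I\setminus N}$ satisfies $f_i^o(\bar x;d)<0$ for all $i\in N$.*

*Proof.* Suppose that $d$ does. Take $x_l=\bar x+t_ld_l\in M^{I\setminus N}$ with $d_l\to d$ and $t_l\downarrow0$. By the Lipschitz property,
$$\limsup_l\frac{f_i(x_l)-f_i(\bar x)}{t_l}\le f_i^o(\bar x;d)<0,\qquad i\in N.$$
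For large $l$, the point $x_l$ contradicts efficiency. □

A single quadratic constraint already shows that the sets $M^i$ are not enough.

**Example 3.1.** Let $n=p\ge3$ and consider
$$\text{Minimize }(x_1,\dots,x_n)\quad\text{s.t.}\quad g(x)=2(x_1+\dots+x_n)^2-\|x\|^2\le0 .$$
If $x\leqq0$, then $g(x)\ge\|x\|^2$, so $\bar x=0$ is efficient. Since $\nabla g(0)=0$, every multiplier has $\lambda=0$.

Let $A$ omit two indices $i,j$, and put $v=e_i-e_j$. Then $g(v)<0$. Hence, for each $d\in L^A$, both $d+tv$ and $d-tv$ lie in $M^A$ when $t$ is large. The set $M^A$ is a closed cone, so $T^A=M^A$, and GCQ($A$) holds.

In particular, GCQ($\{i\}$) holds for every $i$, but the weak KKT conditions fail. All hypotheses of [6, Theorem 3.4] are satisfied except the convexity of $S$.

Our first theorem shows that a solution of $(\Sigma_P)$ forces the Guignard condition to fail on several level sets at once, in a pattern controlled by the dimension.

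**Theorem 3.1.** *Let $\bar x$ be efficient, and let all $f_i$ and all $g_j$, $j\in J(\bar x)$, be level regular at $\bar x$. Let $P\subseteq I$ be nonempty, let $f_i$ be $C^1$ for $i\in P$, and let $\rho$ be the rank of $\{\nabla f_i(\bar x):i\in P\}$. Suppose that $(\Sigma_P)$ has a solution. Then there are linearly independent vectors $d_1,\dots,d_r\in lin\,L^I$, with $r\le\rho$, such that*

(a) *$\nabla f_i(\bar x)d_s\le0$ for all $i\in P$ and all $s$;*

(b) *the sets $N_s=\{i\in P:\nabla f_i(\bar x)d_s<0\}$ are nonempty and cover $P$;*

(c) *WCQ($I\setminus N_s$) fails for every $s$.*

*Proof.* Let $F:\mathbb R^n\to\mathbb R^P$ be the linear map with rows $\nabla f_i(\bar x)$, $i\in P$. Define the closed convex cones
$$Y=cl\,F(L^{I\setminus P}),\qquad C=\{z\in Y:z\leqq0\}.$$
We first check that
$$C=cl\,F(L^I).\tag{3.3}$$
Since $L^I=\{d\in L^{I\setminus P}:Fd\leqq0\}$, the right side lies in $C$. Conversely, let $z\in C$, say $z=\lim Fv_l$ with $v_l\in L^{I\setminus P}$. Let $d_0$ solve $(\Sigma_P)$ and let $\varepsilon>0$. Then $F(v_l+\varepsilon d_0)<0$ for large $l$, so $z+\varepsilon Fd_0\in cl\,F(L^I)$. Letting $\varepsilon\downarrow0$ proves (3.3).

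The set $C_1=\{z\in C:\sum_iz_i=-1\}$ is compact and convex, and it contains a positive multiple of $Fd_0<0$. By Lemma 2.1(a), the convex hull of its exposed points contains a vector with all coordinates negative. By Lemma 2.1(b), this vector is a convex combination of affinely independent exposed points $w_1,\dots,w_r$. These lie in a hyperplane that misses the origin, so they are linearly independent.

By (3.3), we can write $w_s=Fd_s$ with $d_s\in lin\,L^I$. Then the $d_s$ are linearly independent, $r\le\rho$, and (a) and (b) hold.

To prove (c), fix $s$ and write $w=w_s$, $N=N_s$. An affine function exposing $w$ in $C_1$ agrees on the hyperplane $\sum_i z_i=-1$ with a linear function $\ell$. Thus $\ell\ge0$ on $C$, and $C\cap\ker\ell=\mathbb R_+w$. Put
$$E=\{z\in Y: z_i\le0\ \text{ for } i\in P\setminus N\}.$$
The coordinates of $w$ are negative on $N$ and zero on $P\setminus N$. So for each $z\in E$ we have $w+\varepsilon z\in C$ when $\varepsilon>0$ is small. Consequently,
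$$\ell(z)\ge0\ \text{ for } z\in E,\ \text{ with equality only if } z\in\mathbb Rw.\tag{3.4}$$

Now consider the closed cone $Z=cl\,F(T^{I\setminus N})$. Level regularity and the differentiability of $h$ give $T^{I\setminus N}\subseteq L^{I\setminus N}$, so $Z\subseteq E$. By Lemma 3.2, $F(T^{I\setminus N})$ misses the open set $\{z:z_i<0,\ i\in N\}$, and hence so does $Z$. In particular, $Z$ contains no positive multiple of $w$.

By (3.4), $\ell$ is therefore positive on the compact, possibly empty, set
$$\{z\in Z:\|z\|=1,\ \langle w,z\rangle\ge0\}.$$
Since $\ell\ge0$ on all of $Z$, there is $\kappa>0$ such that
$$\langle w,z\rangle\le\kappa\,\ell(z)\qquad\text{for all }z\in Z.$$
This inequality is linear in $z$, so it holds on the closure of $F(cl\,co\,T^{I\setminus N})$. If WCQ($I\setminus N$) were true, it would hold on $C$ by (3.3). Taking $z=w$ would give $\|w\|^2\le0$, which is false. □

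**Theorem 3.2.** *Let $\bar x$ be efficient, let all $f_i$ and all active $g_j$ be level regular at $\bar x$, and let $f_i$ be $C^1$ for $i\in P$. Let $\rho$ be as in Theorem 3.1. Suppose that WCQ($A$) holds for all $A\in\mathcal A$ and that $\chi(\mathcal A,P)>\rho$. Then $(\Sigma_P)$ has no solution. If $D_P$ is closed, then KKT($P$) holds.*

*Proof.* Suppose that $(\Sigma_P)$ has a solution, and take $N_1,\dots,N_r$ from Theorem 3.1. If $I\setminus A\subseteq N_s$ for some $A\in\mathcal A$, then $I\setminus N_s\subseteq A$, and (3.1) contradicts Theorem 3.1(c). So all $N_s$ are free, and $\chi(\mathcal A,P)\le r\le\rho$, a contradiction. The last assertion follows from Lemma 3.1. □

Conversely, every colouring gives rise to a counterexample.

**Theorem 3.3.** *Suppose that $\chi(\mathcal A,P)\le n$. Then there is a problem in $\mathbb R^n$ with $p$ objectives, only inequality constraints and $C^\infty$ data such that*

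(a) *$\bar x=0$ is efficient and KKT($P$) fails there;*

(b) *GCQ($A$) holds for every $A\in\mathcal A$;*

(c) *ACQ($A$) holds for every $A\subseteq I$ that does not contain $I\setminus P$.*

*If $n\ge3$, there is also such a problem with polynomial data that satisfies (a) and (b).*

*Proof.* Partition $P$ into free sets $P_1,\dots,P_n$, some of which may be empty. Put $\pi_i(x)=x_s$ for $i\in P_s$, and $\pi_i(x)=0$ for $i\notin P$. Let $u,v$ be $C^\infty$ functions, to be chosen below, with $u(0)=v(0)=0$ and $v>0$ on $\mathbb R^n_+\setminus\{0\}$. Take the objectives
$$f_i=-\pi_i+\tfrac12v^2-(u-iv)^2,\qquad i=1,\dots,p,$$
and the constraints
$$x\geqq0,\qquad g_0=\prod_{i=1}^p\big((u-iv)^2+\pi_i^2\big)\le0 .$$
The feasible set is the union of the sets
$$S_i=\{x\geqq0: u(x)=iv(x),\ \pi_i(x)=0\}.$$
On $S_i\setminus\{0\}$ we have $f_i=v^2/2>0$, and $f_j\le -v^2/2<0$ for $j\ne i$. Hence $0$ is efficient, and
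$$M^A=\{0\}\cup\bigcup_{i\notin A}S_i.\tag{3.5}$$
Also $\nabla f_i(0)d=-\pi_i(d)$ and $\nabla g_0(0)=0$, so $L^A=\mathbb R^n_+$ for every $A$. The vector $(1,\dots,1)$ solves $(\Sigma_P)$. This proves (a).

For (b), it suffices to arrange that
$$e_s\in T(S_i;0)\quad\text{whenever } i\notin P_s.\tag{3.6}$$
Indeed, let $A\in\mathcal A$. Since $P_s$ is free, some $i\notin A$ lies outside $P_s$. By (3.5) and (3.6), $T^A$ contains every $e_s$, and GCQ($A$) follows.

Write $\sigma=x_1+\dots+x_n$. For the first problem, take
$$v=e^{-1/\sigma^2},\qquad u=p\,v\sin(1/\sigma),$$
both equal to zero when $\sigma=0$. For each $i$ there are $t_l\downarrow0$ with $p\sin(1/t_l)=i$. The set $S_i$ contains every $x\geqq0$ with $\pi_i(x)=0$ and $\sigma=t_l$. Hence
$$T(S_i;0)=\{d\geqq0:\pi_i(d)=0\}.$$
This gives (3.6). For $i\notin P$ it gives $T(S_i;0)=\mathbb R^n_+$, so (c) follows from (3.5).

For the polynomial problem, take $v=\sigma^3$ and $u=\sum_{s<t}x_sx_t$. Let $i\notin P_s$. Since $n\ge3$, there is $t\ne s$ with $i\notin P_t$. The points
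$$\frac{\theta(1-\theta)}{i}\big((1-\theta)e_s+\theta e_t\big),\qquad0<\theta<1,$$
lie in $S_i$. Letting $\theta\downarrow0$ gives (3.6). □

We can now state the main result.

**Theorem 3.4.** *Fix $n,p\ge1$, a nonempty set $P\subseteq I$, and two families $\mathcal A,\mathcal B$ of subsets of $I$, possibly empty. The following are equivalent.*

(i) *In every smooth problem with $n$ variables and $p$ objectives, KKT($P$) holds at each efficient point that satisfies GCQ($A$) for all $A\in\mathcal A$ and ACQ($B$) for all $B\in\mathcal B$.*

(ii) *Either $\chi(\mathcal A,P)>n$, or some $B\in\mathcal B$ contains $I\setminus P$.*

*Proof.* If $\chi(\mathcal A,P)>n$, then (i) follows from Theorem 3.2. Suppose that some $B\in\mathcal B$ contains $I\setminus P$. A solution of $(\Sigma_P)$ would then lie in $L^I\subseteq L^B\subseteq T^B\subseteq T^{I\setminus P}$, contrary to Lemma 3.2. So (i) follows from Lemma 3.1. If (ii) fails, the $C^\infty$ problem of Theorem 3.3 violates (i). □

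When (i) holds, we say that the conditions in question *guarantee* KKT($P$).

**Corollary 3.1.** *For smooth problems with $n$ variables and $p$ objectives:*

(a) *GCQ[$k$] guarantees weak KKT conditions if and only if $k\ge p-\lceil p/n\rceil$.*

(b) *At an efficient point satisfying GCQ[$k$], some multiplier has at least $\max\{0,\,p-n(p-k-1)\}$ positive components $\lambda_i$. This number cannot be increased.*

(c) *The conditions in Theorem 3.4(i) guarantee strong KKT conditions if and only if $\mathcal A\cup\mathcal B$ contains $I$ or all the sets $I\setminus\{i\}$.*

(d) *(GGCQ) guarantees weak KKT conditions if and only if $p\le2$ or $n=1$.*

(e) *Let every member of $\mathcal A$ omit at least $b\ge1$ objectives. If the conditions GCQ($A$), $A\in\mathcal A$, guarantee weak KKT conditions, then $|\mathcal A|\ge n^{b-1}$.*

*Proof.* If $\mathcal A$ consists of all sets of size $k$, the free sets are those of size at most $p-k-1$. Hence $\chi(\mathcal A,P)>n$ exactly when $|P|>n(p-k-1)$. Taking $P=I$ gives (a).

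For (b), let $P$ be the set of indices $i$ for which every multiplier has $\lambda_i=0$. By Theorem 3.4, $|P|\le n(p-k-1)$, and a suitable sum of multipliers has $\lambda_i>0$ for all $i\notin P$. For sharpness when $k<p-1$, apply Theorem 3.3 to a set $P$ of size $\min\{p,n(p-k-1)\}$.

For (c), observe that condition (ii) holds for $P=\{i\}$ exactly when $I$ or $I\setminus\{i\}$ belongs to $\mathcal A\cup\mathcal B$. For (d), take $\mathcal A=\{\{i\}\}$. Then $\chi(\mathcal A,I)$ is infinite for $p\le2$ and equals $2$ for $p\ge3$.

For (e), we use the random colouring argument of Erdős [3]. Colour the elements of $I$ independently and uniformly with $n$ colours. Each set $I\setminus A$ is monochromatic with probability at most $n^{1-b}$. If $|\mathcal A|<n^{b-1}$, some colouring makes none of them monochromatic, and so $\chi(\mathcal A,I)\le n$. □

The sufficiency in (c) is essentially Maeda's theorem [11]. The necessity shows that none of his sets can be replaced by sets involving fewer objectives, however many of these are used.

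**Remark 3.1.** Theorem 3.4 is unchanged if GCQ is replaced by WCQ. Its negative part does not even depend on the form of the conditions. In the $C^\infty$ problem of Theorem 3.3, the first derivatives at $0$, the cones $cl\,co\,T^A$ in (b), and the cones $T^A$ in (c) are the same as for the linearized problem. So, when (ii) fails, KKT($P$) is not guaranteed by any condition that depends only on these data and holds at all feasible points of linear problems.

**Example 3.2.** Let $G$ be a graph with vertex set $I$, and impose GCQ($I\setminus\{i,j\}$) for every edge $\{i,j\}$. For smooth problems in $\mathbb R^n$, this guarantees weak KKT conditions exactly when $G$ cannot be properly coloured with $n$ colours. If $G$ is a cycle and $n=2$, it does so exactly when $p$ is odd.

The next example shows that differentiability of the objectives in Theorem 3.2 cannot be replaced by convexity.

**Example 3.3.** In $\mathbb R^2$, take the constraints $x\geqq0$ and $x_1x_2\le0$, and let $f_i(x)=\max\{-x_1,-x_2\}$ for every $i$. At the efficient point $0$ we have $M^A=S$ and $L^A=\mathbb R^2_+$. So GCQ($A$) holds for every $A\subseteq I$. However, $(1,1)$ solves $(\Sigma_I)$.

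## 4. Number of Objectives Sufficient for Special Classes of Problems

In this section we ask for the least $k$ such that GCQ[$k$] gives KKT conditions when the objectives are restricted. We begin by showing that, for almost all objectives, $k$ need not grow with $p$. For $a=(a_1,\dots,a_p)\in(\mathbb R^n)^p$, put $f^a_i(x)=f_i(x)+\langle a_i,x\rangle$.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^p$ be $C^2$. For all $a$ outside a Lebesgue null set that depends only on $f$, the following is true. Take any $C^1$ constraints, and let $\bar x$ be an efficient point for the objective $f^a$ at which GCQ[$k$] holds.*

(a) *If $k\ge\lfloor3n/2\rfloor-1$, then weak KKT conditions hold at $\bar x$.*

(b) *If $k\ge2n-1$, then strong KKT conditions hold at $\bar x$.*

*Proof.* We claim that almost every $a$ has the following property. For $r\in\{1,2\}$, every $x$, and all linearly independent $d_1,\dots,d_r$,
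$$\big|\{(i,s):\nabla f^a_i(x)d_s=0\}\big|\le n+r(n-1).\tag{4.1}$$
We may take the $d_s$ to be unit vectors. The tuples $(x,d_1,\dots,d_r)$ then form a manifold of dimension $n+r(n-1)$, possibly empty. Fix $\Gamma\subseteq I\times\{1,\dots,r\}$ with $|\Gamma|>n+r(n-1)$, and consider the $C^1$ map
$$(a,x,d_1,\dots,d_r)\mapsto\big(\nabla f_i(x)d_s+\langle a_i,d_s\rangle\big)_{(i,s)\in\Gamma}.$$
Its derivative with respect to $a$ is onto, because the $d_s$ are independent. So its zero set is empty or a $C^1$ manifold of dimension less than $np$. The projection of this set to the space of the $a$'s is null. There are finitely many $\Gamma$, and the claim follows.

Fix such an $a$. In both parts we use Lemma 3.1 to pass from the failure of KKT conditions to a solvable system.

(a) Suppose that weak KKT conditions fail, and apply Theorem 3.1 with $P=I$. Then $I\setminus N_s=\{i:\nabla f_i^a(\bar x)d_s=0\}$, and this set has at least $k+1$ elements by (3.2). Thus no $N_s$ equals $I$. Since the $N_s$ cover $I$, there are at least two of them. Applying (4.1) to $d_1,d_2$ gives $2(k+1)\le3n-2$, that is, $k\le\lfloor3n/2\rfloor-2$.

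(b) Suppose that strong KKT conditions fail. Then
$$P=\{i\in I:\nabla f^a_i(\bar x)d<0\text{ for some }d\in L^I\}$$
is nonempty. A sum of such directions, one for each $i\in P$, solves $(\Sigma_P)$. Apply Theorem 3.1. For $i\notin P$, the function $\nabla f^a_i(\bar x)$ vanishes on $lin\,L^I$. Hence $\nabla f^a_i(\bar x)d_1=0$ for all $i\in I\setminus N_1$. By (3.2) and (4.1), $k+1\le2n-1$. □

The following construction will show that these bounds, and the bound for linear objectives, are optimal.

**Lemma 4.1.** *Let $f$ be $C^2$, let $\bar x\in\mathbb R^n$, and let $d_1,\dots,d_r$ be linearly independent. Let $I_1,\dots,I_r\subseteq I$ be nonempty sets such that $P=I\setminus\bigcap_sI_s$ is nonempty. Suppose that, for each $s$,*
$$\nabla f_j(\bar x)d_s=0\ \ (j\in I_s),\qquad \nabla f_j(\bar x)d_s<0\ \ (j\notin I_s).\tag{4.2}$$
*Suppose also that for each $s$ and each $i\in I_s$ there is $w_{si}\in\mathbb R^n$ with*
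$$\nabla f_j(\bar x)w_{si}+\tfrac12\langle d_s,\nabla^2f_j(\bar x)d_s\rangle\ \begin{cases}>0,&j=i,\\<0,&j\in I_s\setminus\{i\}.\end{cases}\tag{4.3}$$
*Then there are $C^\infty$ inequality constraints for which $\bar x$ is efficient, KKT($P$) fails, and GCQ($A$) holds for every $A$ that contains none of the sets $I_s$.*

*Proof.* Let $X$ be the union of the arcs
$$\bar x+td_s+t^2w_{si},\qquad0\le t\le\varepsilon,\quad 1\le s\le r,\quad i\in I_s.$$
Choose $\varepsilon>0$ small. By Taylor's formula, at each point of the arc $(s,i)$ with $t>0$ we have $f_i>f_i(\bar x)$ and $f_j<f_j(\bar x)$ for all $j\ne i$.

Complete $d_1,\dots,d_r$ to a basis of $\mathbb R^n$, and let $y$ be the coordinate vector of $x-\bar x$ in this basis. By Lemma 2.1(c), there is a $C^\infty$ function $g_0\ge0$ with zero set $X$. Impose the constraints
$$g_0\le0,\qquad -y_l\le\kappa\|y\|^2\ \ (1\le l\le n),\qquad y_l\le\kappa\|y\|^2\ \ (r<l\le n).$$
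On the arc $(s,i)$ we have $y=te_s+O(t^2)$. So for large $\kappa$ the feasible set is exactly $X$, and $\bar x$ is efficient.

Since $\nabla g_0(\bar x)=0$, it follows from (4.2) that $L^A=cone\,co\{d_1,\dots,d_r\}$ for every $A$. The vector $d_1+\dots+d_r$ solves $(\Sigma_P)$. Finally, if $i\in I_s\setminus A$, the arc $(s,i)$ lies in $M^A$, and so $d_s\in T^A$. This proves the last assertion. □

**Theorem 4.2.** *Let $n\ge3$ and $p\ge3n-2$. Let $k<\lfloor3n/2\rfloor-1$ (respectively, $k<2n-1$). Then there is a quadratic map $f:\mathbb R^n\to\mathbb R^p$ with the following property. For every $a$ near $0$ there are $C^\infty$ constraints, depending on $a$, and an efficient point for $f^a$ at which GCQ[$k$] holds and weak (respectively, strong) KKT conditions fail.*

*Proof.* Put $(r,q)=(2,\lfloor3n/2\rfloor-1)$ in the first case and $(r,q)=(1,2n-1)$ in the second. Then $q\ge n-1$, $q>k$ and $rq\le n+r(n-1)$. Choose disjoint sets $I_1,\dots,I_r\subseteq I$ of size $q$. For $i$ outside their union, put $f_i(x)=-(x_1+\dots+x_r)$.

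For each $s\le r$, choose distinct unit vectors $b_i$, $i\in I_s$, that span $e_s^\perp$ and satisfy $\langle b_i,e_t\rangle<0$ for $t\in\{1,\dots,r\}\setminus\{s\}$. This is possible because $\dim e_s^\perp\ge2$. Choose $\gamma>1$ such that $\gamma\langle b_i,b_j\rangle<1$ for distinct $i,j$ in the same set $I_s$. For $i\in I_s$, put
$$f_i(x)=\langle b_i,x\rangle+\tfrac12\langle x,H_ix\rangle,$$
where $H_i$ is a symmetric matrix with $H_ie_s=\eta_i$, and $\eta_i$ is a vector close to $-2e_s$. Then (4.2) and (4.3) hold with $\bar x=0$, $d_s=e_s$ and $w_{si}=\gamma b_i$.

Consider the map
$$\Phi_a(x,\delta_1,\dots,\delta_r)=\big(\nabla f^a_i(x)(e_s+\delta_s)\big)_{s\le r,\ i\in I_s}\in\mathbb R^{rq},\qquad \delta_s\in e_s^\perp .$$
We have $\Phi_0(0)=0$, and the derivative of $\Phi_0$ at $0$ has components $\langle\eta_i,x\rangle+\langle b_i,\delta_s\rangle$. The terms in the $\delta_s$ fill a subspace of dimension $r(n-1)$, whose codimension in $\mathbb R^{rq}$ is at most $n$. After an arbitrarily small change of the $\eta_i$, the terms in $x$ span the quotient by this subspace. The derivative is then onto, and (4.2) and (4.3) still hold.

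By the implicit function theorem, for every small $a$ the map $\Phi_a$ has a zero $(\bar x,\delta_1,\dots,\delta_r)$, which tends to $0$ with $a$. Put $d_s=e_s+\delta_s$. The equalities in (4.2) hold for $f^a$, and the strict inequalities in (4.2) and (4.3) persist by continuity. Now apply Lemma 4.1. A set of size $k$ contains no $I_s$. Moreover, $P=I$ if $r=2$, and $P=I\setminus I_1\neq\emptyset$ if $r=1$. □

For many objectives, linearity helps much less than genericity. It has the same effect as lowering the dimension by two.

**Theorem 4.3.** *Let $n\ge5$ and $p\ge6n$. For problems with linear objectives and $C^1$ constraints, GCQ[$k$] guarantees weak KKT conditions at efficient points if and only if $k\ge p-\lceil p/(n-2)\rceil$.*

*Proof.* Suppose first that $k<p-\lceil p/(n-2)\rceil$. Partition $I$ into sets $P_1,\dots,P_{n-2}$ of size at most $\lceil p/(n-2)\rceil$. Take distinct unit vectors $b_i\in\mathbb R^2$, and $\gamma>1$ with $\gamma\langle b_i,b_j\rangle<1$ for $i\ne j$. For $(x,y)\in\mathbb R^{n-2}\times\mathbb R^2$ and $i\in P_s$, put
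$$f_i(x,y)=-x_s+\langle b_i,y\rangle.$$
Lemma 4.1 applies at the origin, with $d_s=(e_s,0)$, $I_s=I\setminus P_s$ and $w_{si}=((1,\dots,1),\gamma b_i)$. Since $|I_s|>k$ and $\bigcap_sI_s=\emptyset$, it gives a counterexample.

Now let $k\ge p-\lceil p/(n-2)\rceil$ and $f_i(x)=\langle c_i,x\rangle$. Suppose that GCQ[$k$] holds at an efficient point and that $(\Sigma_I)$ has a solution. Then all $c_i$ lie in an open half-space. Take $d_s$ and $N_s$, $s\le r$, from Theorem 3.1 with $P=I$.

Let $I'\subseteq I$ be a minimal set such that every $c_i$ is a nonnegative combination of the $c_j$, $j\in I'$. If $i\notin N_s$, such a combination uses only indices $j\notin N_s$, by Theorem 3.1(a). Therefore $M^{I'\setminus N_s}=M^{I\setminus N_s}$, and WCQ($I'\setminus N_s$) fails. By (3.2),
$$|I'\setminus N_s|\ge k+1>p-\frac p{n-2}\qquad\text{for all }s.\tag{4.4}$$
In particular, $|N_s|<p/(n-2)$. As the $N_s$ cover $I$, we get $n-1\le r\le n$.

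Fix $s$. If $i$ lies in $N_s$ and in no other $N_t$, then $c_i$ lies in $\bigcap_{t\ne s}d_t^\perp$, a subspace of dimension at most two. Among any three vectors in this subspace and in an open half-space, one is a nonnegative combination of the others. By minimality, $I'$ contains at most two such indices $i$.

Thus all but at most $2r$ elements of $I'$ lie in two or more of the sets $N_s$, and the rest lie in one. Hence
$$\sum_{s=1}^r|I'\setminus N_s|\le(r-2)p+2r.$$
For some $s$, this gives
$$|I'\setminus N_s|\le p-\frac{2p}{n}+2\le p-\frac p{n-2}.$$
The last inequality is equivalent to $p(n-4)\ge2n(n-2)$, which holds for $n\ge5$ and $p\ge6n$. This contradicts (4.4). So $(\Sigma_I)$ has no solution, and Lemma 3.1 completes the proof. □

Finally, we turn to the class of objectives used in [6]. Without convexity of the feasible set, and in dimension at least four, only Maeda's sets or the full level set are of any use.

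**Theorem 4.4.** *Let $n\ge4$. Consider all problems (MOP) with $n$ variables and $p$ objectives, and all efficient points at which every $f_i$ is $\partial^c$-quasiconcave and $D_I$ is closed. The conditions GCQ($A$), $A\in\mathcal A$, guarantee weak KKT conditions at these points if and only if some $A\in\mathcal A$ has at least $p-1$ elements.*

*Proof.* Sufficiency follows Maeda's argument. Let $A\in\mathcal A$ contain $I\setminus\{i\}$. By efficiency, $f_i(x)\ge f_i(\bar x)$ on $M^A$, and so $(-f_i)^o(\bar x;x-\bar x)\le0$ there. By continuity and sublinearity, $(-f_i)^o(\bar x;d)\le0$ on $cl\,co\,T^A$, which contains $L^I$. Hence
$$f_i^o(\bar x;d)\ge-f_i^o(\bar x;-d)\ge0\qquad\text{for all }d\in L^I.$$
So $(\Sigma_I)$ has no solution, and Lemma 3.1 applies.

Conversely, suppose that every $A\in\mathcal A$ omits at least two indices. It is enough to treat $n=4$, since we may add variables on which the data do not depend. The functions
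$$f_i(x)=x_4-ix_3-2|x_1+ix_2|,\qquad i=1,\dots,p,$$
are concave, and hence $\partial^c$-quasiconcave. For $0<\varepsilon<1$, put
$$v_{i\alpha\beta}=(-i\alpha,\ \alpha,\ \beta,\ i\beta+\varepsilon),\qquad\alpha,\beta\in\{-1,1\}.$$
Then $f_i(v_{i\alpha\beta})=\varepsilon>0$, while for $j\ne i$,
$$f_j(v_{i\alpha\beta})=\varepsilon+(i-j)\beta-2|i-j|<0.$$
Let $S$ be the union of the rays $\mathbb R_+v_{i\alpha\beta}$. Describe it by the single constraint $g\le0$, where $g\ge0$ is a $C^\infty$ function with zero set $S$. The origin is efficient, $\nabla g(0)=0$ and $D_I=\{0\}$. The vector $-e_4$ solves $(\Sigma_I)$, so weak KKT conditions fail.

If $A$ omits two indices $i$ and $j$, then $T^A$ contains the eight vectors $v_{i\alpha\beta}$ and $v_{j\alpha\beta}$. For $\varepsilon=0$, these vectors span $\mathbb R^4$ and form a set symmetric about $0$. So $0$ is an interior point of their convex hull. This remains true, for all pairs $i\ne j$, when $\varepsilon$ is small. Then $cl\,co\,T^A=\mathbb R^4$, and GCQ($A$) holds. □

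The table collects the least values of $k$ for which GCQ[$k$] guarantees weak KKT conditions at efficient points. In the first three rows the constraints are $C^1$.

| Objectives | Range | Least $k$ |
|---|---|---|
| $C^1$ | all $n,p$ | $p-\lceil p/n\rceil$ |
| Linear | $n\ge5$, $p\ge6n$ | $p-\lceil p/(n-2)\rceil$ |
| Almost all $C^2$, in the sense of Theorem 4.1 | $n\ge3$, $p\ge3n-2$ | $\lfloor3n/2\rfloor-1$ |
| $\partial^c$-quasiconcave, with $D_I$ closed | $n\ge4$ | $p-1$ |

## References

[1] R. S. Burachik, M. M. Rizvi, On weak and strong Kuhn-Tucker conditions for smooth multiobjective optimization, J. Optim. Theory Appl. 155 (2012) 477–491.

[2] F. H. Clarke, Optimization and nonsmooth analysis, Wiley, New York, 1983.

[3] P. Erdős, On a combinatorial problem, Nordisk Mat. Tidskr. 11 (1963) 5–10.

[4] G. Giorgi, B. Jiménez, V. Novo, Strong Kuhn-Tucker conditions and constraint qualifications in locally Lipschitz multiobjective optimization problems, TOP 17 (2009) 288–304.

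[5] J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica 47 (1979) 627–636.

[6] R. Gupta, M. Srivastava, Constraint qualifications in nonsmooth multiobjective optimization problem, Filomat 31 (2017) 781–797.

[7] G. Haeser, A. Ramos, Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization, J. Optim. Theory Appl. 187 (2020) 469–487.

[8] D. S. Kim, N. V. Tuyen, A note on second-order Karush-Kuhn-Tucker necessary optimality conditions for smooth vector optimization problems, RAIRO Oper. Res. 52 (2018) 567–575.

[9] J. M. Lee, Introduction to smooth manifolds, 2nd ed., Springer, New York, 2013.

[10] X. F. Li, J. Z. Zhang, Stronger Kuhn-Tucker type conditions in nonsmooth multiobjective optimization: locally Lipschitz case, J. Optim. Theory Appl. 127 (2005) 367–388.

[11] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case, J. Optim. Theory Appl. 80 (1994) 483–500.

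[12] K. Nakamura, The vetoers in a simple game with ordinal preferences, Internat. J. Game Theory 8 (1979) 55–61.

[13] M. M. Rizvi, M. Hanif, G. M. Waliullah, First order optimality conditions in multiobjective optimization problems: differentiable case, GANIT J. Bangladesh Math. Soc. 29 (2009) 99–105.

[14] R. T. Rockafellar, Convex analysis, Princeton University Press, Princeton, 1970.

[15] N. Schofield, Social equilibrium and cycles on compact sets, J. Econom. Theory 33 (1984) 59–71.

[16] O. Stein, M. Volk, Generalized polarity and weakest constraint qualifications in multiobjective optimization, J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02256-7.

[17] S. Y. Wang, F. M. Yang, A gap between multiobjective optimization and scalar optimization, J. Optim. Theory Appl. 68 (1991) 389–391.
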